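\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\vvt}[1]{\mathbf{#1}\mathbf{#1}^T}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cpr}{cpr}

\title{On unique CP factorizations of matrices\\ with a triangle free graph: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A CP factorization of a matrix $A$ is a factorization $A=BB^T$ with $B$ entrywise nonnegative. A theorem of Shaked-Monderer says that for an irreducible completely positive matrix with a triangle free graph, uniqueness of the CP factorization, uniqueness of the minimal one, and singularity of the comparison matrix are equivalent. We give a short proof from first principles. The new step is a formula that turns one minimal factorization into another. It is the time reversal of a Markov chain, and if it changes nothing, it yields a null vector of the comparison matrix. The proof uses no induction, no theory of $M$-matrices and no formula for the cp-rank.
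\end{abstract}

\section{Introduction}

A \emph{CP factorization} of a real symmetric matrix $A$ is a factorization $A=BB^T$ in which $B$ is a nonnegative matrix with any number of columns. Matrices that have one are called \emph{completely positive}. The least possible number of columns is the \emph{cp-rank}, $\cpr A$, and a factorization attaining it is \emph{minimal}. For background see \cite{BS2003}.

Minimal CP factorizations were counted by Zhang and Li \cite{ZL} when the graph of $A$ is a cycle, and by Dickinson and D\"ur \cite{DD} when it is acyclic or unicyclic. Shaked-Monderer \cite[Theorem~4.1]{SM} characterized uniqueness for all connected triangle free graphs: the CP factorization is unique if and only if the minimal one is, if and only if the comparison matrix $M(A)$ is singular.

The harder part of that theorem is to find two minimal factorizations when $M(A)$ is nonsingular. The only earlier proof known to us, that of \cite{SM}, scales $A$ to be diagonally dominant, treats trees separately, and continues by induction on the number of edges. It draws on the theory of $M$-matrices, on the nonsingularity criterion for irreducible diagonally dominant matrices, on the complete positivity of doubly nonnegative matrices whose graph is a tree, and on two formulas for the cp-rank, one for trees and one for the other triangle free graphs.

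We prove the full theorem without any of these. We start from a minimal factorization, whatever its size, and transform it without changing the number of columns, so that minimality never has to be checked. The main transformation is the classical time reversal of a Markov chain (see \cite[Chapter~1]{Kelly}), which we have not seen applied to CP factorizations before. The easier part of the theorem, that singularity implies uniqueness, is proved essentially as in \cite{SM}, with the appeal to $M$-matrix theory removed. Everything that the proof uses is proved below.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:initial} recalls two elementary facts, with their proofs. Section~\ref{sec:main} contains the theorem, its proof and an example.

\section{Notation and terminology}\label{sec:notation}

We write $\vc e_1,\dots,\vc e_n$ for the standard basis of $\mathbb R^n$, and $\vc e$ for the sum of these vectors. The \emph{support} of a vector $\vc b$ is $\supp\vc b=\{p\mid b_p\ne0\}$. Inequalities between vectors are entrywise.

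For a symmetric $n\times n$ matrix $A$, the graph $G(A)$ joins distinct $p,q\in\{1,\dots,n\}$ when $a_{pq}\neq0$. We write $p\sim q$ for adjacency, and regard an edge as a set of two vertices. Irreducibility of $A$ means that $G(A)$ is connected. When $A$ is nonnegative, its \emph{comparison matrix} $M(A)$ is obtained by changing the signs of the off-diagonal entries.

Listing the columns of $B$ turns a CP factorization $A=BB^T$ into a \emph{CP representation}
\[
A=\sum_{\vc b\in\mathcal B}\vvt b,\qquad \vc b\ge\vc 0 .
\]
Factorizations are counted as in \cite{SM}: the columns must be nonzero and pairwise linearly independent, and their order is ignored. We therefore identify a factorization with the finite set $\mathcal B$. Any way of writing $A$ as a sum of $\cpr A$ terms $\vvt b$, $\vc b\ge\vc 0$, meets these requirements, since otherwise a term could be dropped or two terms merged.

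\section{Initial observations}\label{sec:initial}

The first observation is the familiar rotation of two columns. A version appears as \cite[Observation~3.1]{SM}, where the idea is traced to Hall \cite{Hall}.

\begin{observation}\label{ob:rotate}
If $\mathcal B$ is the only minimal CP representation of $A$, then there are no distinct $\vc b,\vc c\in\mathcal B$ with $\supp\vc c\subseteq\supp\vc b$.
\end{observation}

\begin{proof}
Given such a pair, replace it by $(\cos\theta)\vc b-(\sin\theta)\vc c$ and $(\sin\theta)\vc b+(\cos\theta)\vc c$. This preserves $\vvt b+\vvt c$, and both vectors are nonnegative for all small $\theta>0$. They take infinitely many values as $\theta$ varies, so some $\theta$ gives a minimal CP representation other than $\mathcal B$.
\end{proof}

The second is the standard fact that a finite irreducible Markov chain has a positive stationary distribution.

\begin{observation}\label{ob:weights}
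Let a number $x_{pq}>0$ be given for each ordered pair of adjacent vertices of a connected graph on $\{1,\dots,n\}$, and let $r_p=\sum_{q\sim p}x_{pq}$. Then there is a vector $\vc w>\vc 0$ such that
\[
r_pw_p=\sum_{q\sim p}w_qx_{qp}\qquad\text{for every }p.
\]
\end{observation}

\begin{proof}
Let $X=(x_{pq})$, with zeros in all other positions. The matrix $\operatorname{diag}(r_1,\dots,r_n)-X$ maps $\vc e$ to $\vc 0$, so it has a left null vector $\vc u\ne\vc 0$. Put $w_p=|u_p|$. By the triangle inequality, $r_pw_p\le\sum_{q\sim p}w_qx_{qp}$. Summed over $p$, both sides give $\sum_p r_pw_p$, so equality holds for each $p$. In particular, if $\vc w$ vanishes at a vertex, it vanishes at all its neighbors. Since the graph is connected and $\vc w\neq\vc 0$, we get $\vc w>\vc 0$.
\end{proof}

\section{Uniqueness for matrices with a triangle free graph}\label{sec:main}

Let $A$ be completely positive of order $n\ge2$, with $G(A)$ connected and triangle free, and let $\mathcal B$ be any CP representation of $A$. There is no cancellation in the sum $\sum\vvt b$, so each support is a clique of $G(A)$ and has at most two elements. Also, no vertex is isolated. Hence
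\begin{equation}\label{eq:supports}
\text{every support lies in an edge, and every edge is the support of some }\vc b\in\mathcal B.
\end{equation}

We use the change of sign by which Berman and Shaked-Monderer \cite{BS1998} reproved the result of \cite{DJL} that $M(A)$ is positive semidefinite. Assign to each $\vc b\in\mathcal B$ an edge $\{p,q\}\supseteq\supp\vc b$, with $p<q$, and put $\tilde{\vc b}=b_p\vc e_p-b_q\vc e_q$. Comparing entries gives $M(A)=\sum\tilde{\vc b}\tilde{\vc b}^T$, and so $\vc v^TM(A)\vc v=\sum(\tilde{\vc b}^T\vc v)^2$ for all $\vc v\in\mathbb R^n$. Therefore
\begin{equation}\label{eq:kernel}
M(A)\vc v=\vc 0\quad\Longleftrightarrow\quad b_pv_p=b_qv_q\ \text{ for each $\vc b\in\mathcal B$ and its edge $\{p,q\}$.}
\end{equation}

\begin{theorem}[{Shaked-Monderer \cite[Theorem 4.1]{SM}}]\label{thm:main}
For an irreducible completely positive matrix $A$ of order $n\ge2$ with $G(A)$ triangle free, these three conditions are equivalent:
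\begin{enumerate}
\item[{\rm(a)}] $M(A)$ is singular;
\item[{\rm(b)}] $A$ has exactly one CP factorization;
\item[{\rm(c)}] $A$ has exactly one minimal CP factorization.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)~$\Rightarrow$~(b): Fix a null vector $\vc v$ of $M(A)$ with at least one positive entry, and let $\mathcal B$ be any CP representation of $A$. By \eqref{eq:supports} and \eqref{eq:kernel}, the entries of $\vc v$ at adjacent vertices have the same sign, so $\vc v>\vc 0$. By \eqref{eq:kernel} again, every vector assigned to the edge $\{p,q\}$ is a positive multiple of $v_q\vc e_p+v_p\vc e_q$. Pairwise independence allows only one such vector, and the entry $a_{pq}$ forces it to be
\[
\sqrt{\frac{a_{pq}}{v_pv_q}}\;(v_q\vc e_p+v_p\vc e_q).
\]
Thus $\mathcal B$ is determined by $A$ and $\vc v$.

\medskip
(b)~$\Rightarrow$~(c): A minimal CP factorization always exists.

\medskip
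(c)~$\Rightarrow$~(a): Let $\mathcal B$ be the unique minimal CP representation. By \eqref{eq:supports} and Observation~\ref{ob:rotate}, it consists of exactly one vector with support $\{p,q\}$ for each edge $\{p,q\}$, and of nothing else. Write this vector as
\begin{equation}\label{eq:columns}
\sqrt{x_{pq}}\;\vc e_p+\sqrt{x_{qp}}\;\vc e_q,\qquad x_{pq},\,x_{qp}>0 .
\end{equation}
Vectors of this form, one for each edge, represent $A$ if and only if
\begin{equation}\label{eq:system}
x_{pq}x_{qp}=a_{pq}^2\quad\text{whenever }p\sim q,
\qquad\text{and}\qquad
\sum_{q\sim p}x_{pq}=a_{pp}\quad\text{for every }p.
\end{equation}
Take $\vc w>\vc 0$ from Observation~\ref{ob:weights}, where now $r_p=a_{pp}$, and define
\begin{equation}\label{eq:reverse}
y_{pq}=\frac{w_q}{w_p}\,x_{qp}\qquad(p\sim q).
\end{equation}
Then
\[
y_{pq}y_{qp}=x_{qp}x_{pq}=a_{pq}^2
\qquad\text{and}\qquad
\sum_{q\sim p}y_{pq}=\frac1{w_p}\sum_{q\sim p}w_qx_{qp}=a_{pp}.
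\]
So the positive numbers $y_{pq}$ also solve \eqref{eq:system}. They give a CP representation with as many vectors as $\mathcal B$, which by (c) is $\mathcal B$ itself. Comparing the vectors with support $\{p,q\}$, we get $x_{pq}=y_{pq}$, that is,
\[
\sqrt{x_{pq}}\,\sqrt{w_p}=\sqrt{x_{qp}}\,\sqrt{w_q}\qquad(p\sim q).
\]
By \eqref{eq:kernel}, $(\sqrt{w_1},\dots,\sqrt{w_n})^T$ is a nonzero null vector of $M(A)$.
\end{proof}

\begin{remark}
Formula \eqref{eq:reverse} comes from reading $x_{pq}$ as the rate at which a continuous time Markov chain jumps from $p$ to $q$. Then $\vc w$ is a stationary measure, and the $y_{pq}$ are the rates of the chain run backwards in time. By \eqref{eq:system}, the matrix $A$ records only the total rate of leaving each state and the product of the two rates on each edge. Time reversal preserves both. The last step of the proof says that if the chain is reversible, then $M(A)$ is singular. Hence, when $M(A)$ is nonsingular, a representation of the form \eqref{eq:columns} yields a second one by solving one linear system.
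\end{remark}

\begin{example}\label{ex:cycle}
Let $A=3I+N$, where $N$ is the adjacency matrix of the $5$-cycle. This is the matrix $C$ of \cite[Example~4.6]{SM}. Let $t=(3+\sqrt5)/2$, so that $t+t^{-1}=3$. With indices modulo $5$, the numbers $x_{p,p+1}=t$ and $x_{p+1,p}=t^{-1}$ solve \eqref{eq:system}. They give a CP representation with five vectors, which is minimal by \eqref{eq:supports}. Here we may take $\vc w=\vc e$, and \eqref{eq:reverse} gives a second minimal representation by exchanging $t$ and $t^{-1}$. For $A=2I+N$, whose comparison matrix is singular, the same construction has $t=1$, and the two representations coincide.
\end{example}

\begin{remark}
Keeping the number of columns fixed also avoids a difficulty in the induction of \cite{SM}, as written in the arXiv version cited below. That induction starts from a spanning tree, with $n-1$ edges and $n$ summands, and adds one summand for each further edge. For a graph with $m\ge n$ edges it therefore produces representations with $m+1$ summands, whereas the cp-rank is $m$. For the matrix $3I+N$ of Example~\ref{ex:cycle} it gives six summands rather than five. To obtain minimal representations in that way, one needs the unicyclic graphs, studied in \cite{ZL,DD}, as a further base case. The proof above treats all connected triangle free graphs at once.
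\end{remark}

\end{document}
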